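# Which Rule Heads Can Be Combined with Description Logics? A Dichotomy for Frontier-Guarded Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential rules constrain relations of any arity, while description logics offer negation and counting on relations of arity at most two. Amarilli and Benedikt proved that query answering is decidable for the two-variable guarded fragment with counting, $\mathsf{GC}^2$, combined with frontier-one rules whose heads are non-looping.

We determine how far conditions on rule heads can go among frontier-guarded rules. Split a head into the pieces held together by existential variables. Call it *tame* if, in each piece, either no binary atom joins a frontier variable to another variable, or there is just one frontier variable and the binary atoms connected to it form a tree. Over unrestricted models and without constants, query answering for $\mathsf{GC}^2$ and tame frontier-guarded rules is 3EXPTIME-complete, and co-NP-complete in data complexity. This remains true with disjunctive heads and with non-conflicting functional dependencies on higher-arity relations. Conversely, the problem is undecidable for $\mathsf{GC}^2$, single-head frontier-one rules, and the frontier-guarded rules of any one non-tame head shape.

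## 1 Introduction

The *query answering* problem (QA) asks whether a conjunctive query holds in all models, finite or infinite, of some facts and constraints. Two families of constraints are known to make it decidable. *Description logics* (DLs) speak of unary and binary relations, and can assert that a relation is a function. Many of them embed in $\mathsf{GC}^2$, which has decidable QA [PH09]. *Existential rules* allow any arity but cannot count. They have decidable QA when they are *frontier-guarded*, that is, when one body atom contains all variables exported to the head [BLMS11].

Amarilli and Benedikt [AB15] asked which rules can be added to $\mathsf{GC}^2$ without losing decidability, and called such rules *non-destructive*. Their main theorem states that *head-non-looping frontier-one* rules are non-destructive. These rules export a single variable, and their heads have no long cycle and no cycle through a higher-arity atom. Both of the following rules are outside that class:

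$$\begin{aligned}\mathrm{Order}(x)&\to\exists yz\ \mathrm{placedBy}(x,y),\ \mathrm{livesAt}(y,z),\ \mathrm{Delivery}(x,y,z)\\ \mathrm{Delivery}(x,y,z)&\to\exists uv\ \mathrm{Route}(x,z,u),\ \mathrm{drivenBy}(u,v)\end{aligned}$$

Which heads are really responsible for undecidability? We answer this question for frontier-guarded rules, through the notion of a *tame* head (Definition 2.2). Tameness restricts only the binary atoms that are connected to the frontier, and both rules above are tame.

We begin with the negative side (Section 3). Take any head that is not tame, and allow all frontier-guarded rules with a head of that shape, together with single-head frontier-one rules. The resulting class is destructive. This holds even for acyclic heads with a single binary atom.

Next (Section 4), we prove that tame frontier-guarded rules are non-destructive, even with disjunction. So the main theorem of [AB15] extends to frontiers of any size and to arbitrary cycles through higher-arity atoms, and no larger class defined by head shapes is non-destructive. We also settle the complexity. QA is 3EXPTIME-complete, already for tame frontier-one rules, whereas it is 2EXPTIME-complete for frontier-guarded rules alone [BMRT11]. The data complexity is co-NP-complete. The reduction of [AB15] gave this bound only when the bodies are non-looping too.

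Finally (Section 5), we add functional dependencies on higher-arity relations under the non-conflicting condition, at no extra cost. This subsumes the second positive theorem of [AB15].

The method of [AB15] rewrites each head as a tree and unravels models into trees. It does not apply here, because the chase of tame rules can have infinite treewidth (Example 4.3). We instead abstract higher-arity atoms into bounded descriptions of neighborhoods, and show that every arity-two model of these descriptions can be unraveled without creating a query match.

**Related work.** The closest work is [AB15], and we know of no later extension of its class of rules. Description graphs [MCHS09] also add non-tree-shaped structures to DLs. They rely on acyclicity conditions or on separating their relations from those of the DL. The guarded negation fragment [BCS15] subsumes frontier-guarded rules but has no counting. In [ABBV16], frontier-guarded rules are combined with transitivity and orders by restricting guards rather than heads.

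Several of our tools are borrowed. Pieces come from [BLMS11], and unraveling for $\mathsf{GC}^2$ from [Kaz04, PH09, AB15]. Recording partial query matches in types is standard for guarded logics (see [BGO14, BCS15]). Two of our three undecidability cases adapt the grid encodings of [AB15] and [Grä99]. Our lower bound uses a conjunctive query to compare addresses, as in [Lut08].

## 2 Preliminaries

**Signatures, facts, queries.** We follow the setting of [AB15]. A signature $\sigma=\sigma_{\le2}\sqcup\sigma_{>2}$ consists of relations of arity one or two and of *higher-arity* relations. A *fact* $F$ is a conjunction of atoms over variables, read existentially. A *witness* of $F$ in an interpretation is the image of these atoms under a match. A *CQ* is an existentially closed conjunction of atoms. Facts, queries and rules contain neither constants nor equality.

A *countermodel* is a model of the fact and the constraints that falsifies the CQ $q$. QA asks whether there is none. In *data complexity*, only $F$ is part of the input.

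**Existential rules.** A *head* is an existentially quantified conjunction of atoms. A *rule* is a universally closed formula $\phi\to\psi$, where the *body* $\phi$ is a nonempty conjunction of atoms and $\psi$ is a head whose free variables occur in $\phi$. A *disjunctive* rule has a disjunction of heads in place of $\psi$. The free variables of the right-hand side form the *frontier*. The rule is *frontier-guarded* if some body atom contains the frontier, *frontier-one* if the frontier is one variable, and *single-head* if the right-hand side has one atom.

**Arity-two constraints.** The logic $\mathsf{GC}^2$ uses two variables, equality, and the relations of $\sigma_{\le2}$. It is closed under Boolean connectives, under quantification of formulas with at most one free variable, and under $\exists^{\ge k}y\,(\gamma\wedge\phi)$, where $\gamma$ is a binary atom containing both variables. Numbers are written in binary. A *database* is a finite set of ground literals over $\sigma_{\le2}$.

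**Theorem 2.1** ([KP17]; [PH09, Theorem 1]). *The satisfiability of a $\mathsf{GC}^2$ sentence together with a database is in EXPTIME. It is in NP when the sentence is fixed.*

We let distinct constants of a database denote the same element. This convention does not affect the bounds, since one can try all identifications.

**Combining constraint classes.** A class of rules is *non-destructive* if QA is decidable for finite sets of its rules together with $\mathsf{GC}^2$ sentences. Otherwise it is *destructive*. A *denial* $\phi\to\bot$ abbreviates a single-head frontier-one rule $\phi\to B(x)$ with the constraint $\forall x\,\neg B(x)$. Taking $q=\exists x\,B(x)$ reduces unsatisfiability to QA.

**Tame heads.** The *role graph* of a conjunction of atoms is the simple undirected graph on its variables in which two distinct variables are adjacent if they are the arguments of a binary atom. The *pieces* of a head are the classes of its atoms under the equivalence generated by sharing an existential variable. We view each piece as a head, so a head is equivalent to the conjunction of its pieces.

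**Definition 2.2.** A piece is *tame* if

- (a) all its free variables are isolated in its role graph, or
- (b) it has exactly one free variable, and the connected component of this variable in its role graph is a tree.

A head, or a possibly disjunctive rule, is *tame* if all its pieces are.

A non-looping head in the sense of [AB15] has an acyclic role graph, so head-non-looping frontier-one rules are tame. So are all rules whose heads contain no binary atom.

**Definition 2.3.** A *variant* of a head is obtained by replacing the relation of each atom, independently, by any relation of the same arity, and by substituting variables, not necessarily distinct, for the free variables (without capture). For a set $\mathcal H$ of heads, $\mathsf{FG}[\mathcal H]$ is the class of frontier-guarded rules whose head is a variant of a member of $\mathcal H$.

This is what we mean by a class defined by head shapes. Variants of tame heads are tame.

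## 3 Negative Results for Non-Tame Heads

Two kinds of heads were known to be destructive: a square of binary atoms, and a binary atom on two frontier variables [AB15, Theorems 3.3 and 3.2]. We show that every failure of tameness has the same effect.

**Theorem 3.1.** *Let $\psi$ be a head that is not tame. Then $\mathsf{FG}[\{\psi\}]$ together with the single-head frontier-one rules is destructive. If $\psi$ has one free variable, then $\mathsf{FG}[\{\psi\}]$ alone is destructive.*

The new case is illustrated by the head $\exists z\ S(x,z),R(z,y,y)$ with $S$ functional. It creates no cycle of binary atoms, so it does not directly define a grid. However, it turns a claim about the pair $(x,y)$ into a claim about the pair $(S(x),y)$. By advancing the two sides in turn, rules can compare two infinite $S$-paths position by position. This suffices to encode tilings (Appendix A).

## 4 From Tame Rules to Arity-Two

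Our main result covers all remaining heads.

**Theorem 4.1.** *QA for $\mathsf{GC}^2$ and tame, possibly disjunctive, frontier-guarded rules is 3EXPTIME-complete in combined complexity and co-NP-complete in data complexity. The combined lower bound holds for non-disjunctive frontier-one rules and arity at most four.*

With Theorem 3.1 we obtain the dichotomy.

**Corollary 4.2.** *For any set $\mathcal H$ of heads, $\mathsf{FG}[\mathcal H]$ together with the single-head frontier-one rules is non-destructive if and only if every head of $\mathcal H$ is tame.*

The next example shows the obstacle to proving Theorem 4.1.

**Example 4.3.** Let $G$ and $H$ be functional, and consider the tame rule
$$A(c)\to\exists uu'c'\ H(c,u),\ G(u,u'),\ H(c',u'),\ R(c,c',c'),\ A(c').$$
It builds a ladder along a $G$-path. If a ladder starts at every element of an infinite path, then the chase contains all finite complete bipartite graphs as minors.

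**Normal form.** We first replace counting by functions, and rule bodies by forbidden queries. Some binary relations, at least one, will be *function names*. They are always interpreted as total functions, and we write $f(a)$ for their values. A tuple is *guarded* if its elements occur together in some true atom.

**Definition 4.4.** A *normal instance* $(F,\Sigma,Q,\mathcal O)$ consists of:

- a fact $F$;
- a conjunction $\Sigma$ of sentences $\forall x\,\alpha(x)$ and $\forall xy\,(R(x,y)\to\beta(x,y))$, with $\alpha,\beta$ quantifier-free over $\sigma_{\le2}$;
- a set $Q$ of connected CQs without function names;
- a set $\mathcal O$ of *obligations*, which contains $\{\exists y\,f(x,y)\}$ for each function name $f$.

An obligation is a finite set of tame pieces with a common nonempty tuple $\mathbf x$ of distinct free variables. We allow a free variable to occur in no atom. The obligation is *unary* if $|\mathbf x|=1$ and *wide* otherwise. A tuple *meets* it if it satisfies one of its pieces.

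A *solution* is a model of $F$ and $\Sigma$ that satisfies no query of $Q$, and in which every guarded tuple meets every obligation of its length. The solution is *strong* if all tuples do.

The *width* $n\ge1$ of an instance bounds the arities, and the numbers of atoms and variables in each query of $Q$ and each piece.

**Lemma 4.5.** *From an input to QA as in Theorem 4.1, one can compute in doubly exponential time a list of normal instances, each of exponential size and polynomial width, such that:*

1. *every countermodel expands to a strong solution of one of them;*
2. *every solution of one of them is a countermodel.*

*Their facts extend $F$, and they do not otherwise depend on $F$.*

**Tiles.** Fix a normal instance, and let
$$r=n(n+1),\qquad L=2r(n+1),\qquad d=L+r.$$
A *term* is an expression $w(x)$, where $w$ is a word of function names. Its *depth* is $|w|$.

A *test* over $\mathbf x$ is one of the following:

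- an equality between two terms over $\mathbf x$;
- a formula $\exists\mathbf z\,(A_1\wedge\dots\wedge A_k)$ with $k\le n$, where the relations of the atoms $A_i$ are not function names, and each argument is a variable of $\mathbf z$ or a term over $\mathbf x$.

The depth of a test is the largest depth of its terms, and is required to be at most $d$. The *profile* of a tuple is the set of tests that it satisfies.

Let $K(j)$ be the number of terms of depth at most $d$ over $j$ variables, plus $n^2$ times the number of tests over $j$ variables, up to renaming of bound variables. Then $K(j)\le j^{n^2}\cdot 2^{p}$ for some $p$ polynomial in the original input.

**Definition 4.6.** A *pattern* for an obligation is obtained from one of its pieces by identifying variables, in such a way that the free variables stay distinct and (a) or (b) still holds. A *root pattern* is obtained from $F$ by identifying variables, and has no free variable.

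A *tile* $T=(\psi,\mathcal M,\nu)$ consists of:

- a pattern $\psi$, with set of variables $X$;
- an interpretation $\mathcal M$ with at most $K(|X|)$ elements that satisfies no query of $Q$;
- a match $\nu:X\to\mathcal M$ of the atoms of $\psi$ that is *folded*: distinct variables at distance at most 2 in the role graph have distinct images.

A *root tile* is defined likewise from a root pattern.

**The arity-two problem.** Introduce a unary relation $C_\theta$ for each test $\theta(x)$ in one variable. The *skeleton* of a tile is the conjunction of the following literals over $X$:

- for each variable $y$, the $\sigma_{\le2}$-literals in $y$ that hold of $\nu(y)$;
- for each variable $y$ and test $\theta$, the literal $C_\theta(y)$ or $\neg C_\theta(y)$, according to whether $\nu(y)$ satisfies $\theta$;
- for each edge $\{y,y'\}$ of the role graph, $y\ne y'$ and the binary literals in $y,y'$ that hold of their images.

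For a tile of a unary obligation, the *anchored skeleton* is the part of the skeleton on the role component of the free variable, with the other variables existentially quantified. That component is a tree, so the anchored skeleton can be written in $\mathsf{GC}^2$.

**Definition 4.7.** A *plan* is a root tile $T_0$ with a set $\mathcal V$ of non-root tiles that has the following closure property. Take any tile $(\psi,\mathcal M,\nu)$ in $\mathcal V\cup\{T_0\}$, any wide obligation $O$, and any tuple $\mathbf z$ of variables of $\psi$ of the right length. Then $\mathcal V$ contains a tile $(\psi'(\mathbf x),\mathcal M',\nu')$ for $O$ such that $\nu'(\mathbf x)$ in $\mathcal M'$ has the same profile as $\nu(\mathbf z)$ in $\mathcal M$.

The $\mathsf{GC}^2$ sentence $\Theta_{\mathcal V}$ asserts:

- (Θ1) $\Sigma$ holds, and function names denote total functions;
- (Θ2) $f(x,y)\to(C_{\theta}(y)\leftrightarrow C_{\theta(f(x))}(x))$, for all $f$ and all $\theta$ of depth less than $d$;
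- (Θ3) $C_\theta(x)\leftrightarrow\theta(x)$, for all $\theta$ of the forms $f(x)=x$, $f(x)=g(x)$ and $g(f(x))=x$;
- (Θ4) for each unary obligation $O$, every element satisfies the anchored skeleton of some tile of $\mathcal V$ for $O$.

The database $\mathcal D$ of the plan consists of the skeletons of all its tiles, written on disjoint sets of constants. The plan is *consistent* if $\Theta_{\mathcal V}\wedge\mathcal D$ is satisfiable.

The tests in (Θ3) are expressible in $\mathsf{GC}^2$. For instance, the last one is $\exists y\,(f(x,y)\wedge g(y,x))$. Inequalities in $\mathcal D$ can be written with a fresh irreflexive relation.

**Proposition 4.8.** *If a normal instance has a strong solution, then it has a consistent plan. If it has a consistent plan, then it has a solution in which the root pattern of the plan has an injective match.*

The first claim follows by collecting the tiles that occur in the solution. For the second, we glue copies of patterns along a model of $\Theta_{\mathcal V}\wedge\mathcal D$. A copy reuses the elements that functions force it to reuse, and is otherwise fresh.

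**Lemma 4.9 (Unraveling).** *A consistent plan yields an interpretation $\mathcal I$ that satisfies $\Sigma$, has an injective match of the root pattern, and meets all obligations on guarded tuples.*

**Lemma 4.10 (Soundness).** *This interpretation $\mathcal I$ satisfies no query of $Q$.*

Soundness is the main step. Since $\mathcal I$ need not have bounded treewidth, we cannot summarize partial matches on separators of bounded size. We show instead that each connected part of a match can be summarized by one test, stored at the frontier of a copy or at a single element. The depth of this test grows only when a query variable is eliminated, so it stays bounded.

**Complexity.** Tiles have exponential size. Hence there are triply exponentially many plans, and each gives a sentence and a database of doubly exponential size. By Lemma 4.5, Proposition 4.8 and Theorem 2.1, trying all of them decides QA in 3EXPTIME.

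Now fix the constraints and the query, and drop the atoms of $F$ on relations that they do not mention. There are then constantly many choices of instance and of $\mathcal V$, and root tiles have polynomial size. We guess a plan, check its closure property and the conditions on $T_0$ in polynomial time, and test consistency in NP. So QA is in co-NP.

Hardness for co-NP holds for $\mathsf{GC}^2$ alone [PH09]. The remaining bound uses the ladders of Example 4.3 to compare positions at doubly exponential distance.

**Proposition 4.11.** *QA for $\mathsf{GC}^2$ and tame non-disjunctive frontier-one rules is 3EXPTIME-hard, with arity at most four.*

The proofs of Lemma 4.5 through Proposition 4.11 are in Appendix B. They complete the proof of Theorem 4.1.

## 5 Adding Functional Dependencies

A *functional dependency* (FD) on $R\in\sigma_{>2}$ asserts that tuples of $R$ that agree on a set of positions, the *determiner*, also agree on some given position. Arbitrary FDs make QA undecidable even for single-head frontier-one rules [AB15, Theorem 5.1]. As in that paper, we impose the non-conflicting condition of [CGP12], which we state for pieces.

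**Definition 5.1.** Rules are *non-conflicting* with a set $\Phi$ of FDs if every head atom on a relation $R$ mentioned in $\Phi$ is a piece by itself and satisfies the following, where $S$ is its set of positions holding frontier variables:

- no determiner of an FD on $R$ is a proper subset of $S$;
- if $S$ is such a determiner, then no existential variable is repeated in the atom.

**Theorem 5.2.** *The bounds of Theorem 4.1 also hold in the presence of FDs on higher-arity relations with which the rules are non-conflicting.*

Theorem 5.3 of [AB15] is the decidability statement for single-head frontier-one rules. The proof rests on the following extension of their Proposition 5.4, proved in Appendix C.

**Proposition 5.3.** *Let the rules be tame and non-conflicting with $\Phi$. If a countermodel has a witness of $F$ that satisfies $\Phi$, then some countermodel satisfies $\Phi$.*

To deduce the theorem, run the algorithm of Section 4 on those plans whose root pattern satisfies $\Phi$, viewing its variables as distinct elements. A countermodel satisfying $\Phi$ gives such a plan, because Appendix B.2 takes the root pattern to be a copy of a witness. Conversely, such a plan gives a countermodel with an injective match of the root pattern, and Proposition 5.3 applies.

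## 6 Conclusion

Among the classes of frontier-guarded rules that are defined by head shapes and contain the single-head frontier-one rules, the tame rules form the largest non-destructive one. Their QA problem with $\mathsf{GC}^2$ is 3EXPTIME-complete and has the same data complexity as $\mathsf{GC}^2$.

The dichotomy concerns head shapes, not individual rules. For instance, $R(x,y)\to S(x,y)$ is not tame, yet it is a $\mathsf{GC}^2$ sentence. We have not classified conditions that inspect bodies and heads together. Our upper bounds also do not cover constants in the constraints, or QA over finite models.

## A Proofs for Section 3: Negative Results for Non-Tame Heads

### A.1 Proof of Theorem 3.1: Non-tame heads are destructive

Given finitely many colors and binary relations $H,V$ on them, it is undecidable whether $\mathbb N^2$ can be colored so that horizontal neighbors respect $H$ and vertical neighbors respect $V$ [Ber66]. We reduce this problem to satisfiability.

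The fact is $U(x)$. In $\mathsf{GC}^2$ we assert that:

- $U$ holds everywhere, and each element has exactly one color;
- $S$ and $D$ are total functions that respect $H$ and $V$, respectively;
- $I$ is reflexive and functional, so it is the identity.

We also name the inverses of binary relations, so that a binary atom of $\psi$ can be used in either direction. In the variants below, every atom that we do not mention is given an *idle* relation, which occurs only in heads.

Given a tiling, the *intended model* has domain $\mathbb N^2$, with $S$ and $D$ the two successor functions. It interprets each idle relation as the set of all tuples.

Fix a non-tame piece of $\psi$. As (a) fails, one of its free variables $x$ has a neighbor in its role graph. There are three cases, and only the first can arise when $\psi$ has one free variable.

**Case 1: $x$ is the only free variable of the piece.** As (b) fails, the component of $x$ contains a cycle $c_0,\dots,c_{k-1}$ with $k\ge3$. Choose $c_0$ to be the end of a shortest path from $x$ to this cycle, and pick one atom for each edge of the path and of the cycle.

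Name three of these atoms so that they assert $S(c_0,c_1)$, $D(c_1,c_2)$ and $T(c_0,c_{k-1})$, and name the others $I$. Substitute $x$ for all free variables, and take $U(x)$ as the body. Add a second rule with $S$ and $D$ exchanged, and make $T$ functional.

Every model satisfies $D(S(a))=T(a)=S(D(a))$ for all $a$. Hence the colors of the elements $S^iD^j(a)$ form a tiling. Conversely, the intended model satisfies both rules when $T$ is the diagonal successor.

**Case 2: the neighbor of $x$ is a free variable.** Then $\psi$ has a binary atom on two distinct free variables. Use the rule $U(x)\to\exists y_1y_2y_3\,R(x,y_1,y_2,y_3)$. Add four rules with body $R(x,y_1,y_2,y_3)$, whose heads are variants of $\psi$ asserting respectively
$$S(x,y_1),\qquad D(x,y_2),\qquad D(y_1,y_3),\qquad S(y_2,y_3).$$
Again $S$ and $D$ commute in every model. The intended model satisfies the rules when $R$ is the set of unit squares.

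**Case 3: the neighbor $z_1$ of $x$ is existential, and the piece has another free variable.** Substitute $y$ for all free variables other than $x$, and let $A_0$ be a binary atom on $x,z_1$. By the definition of a piece, there are existential variables $z_1,\dots,z_l$ and atoms $A_1,\dots,A_l$ such that $A_i$ contains $z_i$ and $z_{i+1}$, where $z_{l+1}=y$. Choose $l\ge1$ minimal. Then the variables $z_i$ are distinct, and so are $A_0,\dots,A_l$.

Let $E$ be equality on colors. We use four *labels* $\rho_0,\rho_1$, for $\rho\in\{E,V\}$. Each label has finitely many *carriers*. A carrier is a relation with an ordered pair of distinct positions. We write $\rho_i(a,b)$ if a tuple of some carrier of $\rho_i$ has $a$ and $b$ at these positions. For both values of $\rho$, we enforce
$$\rho_0(x,y)\to\exists\mathbf z\ S(x,z_1)\wedge\bigwedge_{i<l}E_0(z_i,z_{i+1})\wedge\rho_1(z_l,y),\tag{1}$$
$$\rho_1(x,y)\to\exists\mathbf z\ S(y,z_1)\wedge\bigwedge_{i<l}E_0(z_i,z_{i+1})\wedge\rho_0(x,z_l).\tag{2}$$

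For each of these four implications, form a variant of $\psi$, exchanging $x$ and $y$ in the case of (2). In this variant, $A_0$ asserts the $S$-atom, and $A_1,\dots,A_l$ receive fresh relations, which we declare to be carriers of the required labels. Then write one rule with this head for each carrier of the label on the left. Its body is a single atom of that carrier, with distinct variables. These rules belong to $\mathsf{FG}[\{\psi\}]$.

Add the rule $U(x)\to\exists yz\,R(x,y,z)$, where $R$ with its first two positions is a carrier of $V_0$. Finally, add denials stating that $\rho_0(a,b)$ implies that the colors of $a$ and $b$ are related by $\rho$.

Write $a[i]$ for the color of $S^i(a)$. We claim that, in every model and for all $i$ and $\rho$:

- $(P_i)$: $\rho_0(a,b)$ implies $\rho(a[i],b[i])$;
- $(P'_i)$: $\rho_1(a,b)$ implies $\rho(a[i],b[i+1])$.

The denials give $(P_0)$. Assume $(P_i)$. In (2) we have $b[i+1]=z_1[i]=\dots=z_l[i]$ and $\rho(a[i],z_l[i])$, which proves $(P'_i)$. In (1) we have $a[i+1]=z_1[i]=\dots=z_l[i]$, and $(P'_i)$ gives $\rho(z_l[i],b[i+1])$. This proves $(P_{i+1})$, and the claim follows.

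Every model contains a sequence $a_0,a_1,\dots$ with $V_0(a_j,a_{j+1})$ for all $j$. By the claim, $(i,j)\mapsto a_j[i]$ is a tiling.

Conversely, in the intended model, let each carrier contain all tuples whose designated pair satisfies the corresponding conclusion above for every $i$. Then (1) is satisfied by setting all $z_i$ to $S(x)$, and (2) by setting them to $S(y)$. The other existential variables may take any value. The denials hold, and the rule for $R$ is satisfied with $y=D(x)$. ∎

## B Proofs for Section 4: From Tame Rules to Arity-Two

### B.1 Proof of Lemma 4.5: Normal form

**Counting.** We eliminate the quantified subformulas of the $\mathsf{GC}^2$ constraints from the inside out. Replace $\exists^{\ge k}y\,\beta(x,y)$, where $k\ge1$ and $\beta$ is quantifier-free and includes the guard, by a fresh atom $A(x)$. Introduce function names $f_1,\dots,f_k$, and assert for all $x,y$ and $i\le k$:
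$$f_i(x,y)\wedge A(x)\to\beta(x,y)\wedge\bigwedge_{j\ne i}\neg f_j(x,y),\qquad \beta(x,y)\wedge\neg A(x)\to\bigvee_{j<k}f_j(x,y).$$
These sentences force $A$ to have the intended meaning, and every interpretation can be expanded to satisfy them. They can be put in the form required by Definition 4.4.

For a subsentence $\exists x\,\alpha(x)$, branch on its truth value and replace it by that value. If it is false, add $\forall x\,\neg\alpha$. If it is true, add $\forall x\,(A(x)\to\alpha)$ for a fresh $A$, and add to $F$ an $A$-atom on a new variable. Discard the branches in which the constraints evaluate to false.

Add an unconstrained function name if there is none, and add the obligations $\{\exists y\,f(x,y)\}$.

**Rules.** Give each piece without free variables a dummy free variable, taken from the guard of its rule. For each piece $\psi(\mathbf x)$, introduce a higher-arity relation $\mathrm{Fail}_\psi$ and the obligation $\{\psi(\mathbf x),\mathrm{Fail}_\psi(\mathbf x)\}$. If $|\mathbf x|<3$, we repeat an argument to reach arity three.

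For each rule $\phi\to\psi_1\vee\dots\vee\psi_k$, and each choice of one piece $\psi_i'(\mathbf x_i)$ from each $\psi_i$, forbid the existential closure of
$$\phi\wedge\bigwedge_i\mathrm{Fail}_{\psi'_i}(\mathbf x_i).$$
Forbid $q$ as well.

In a countermodel, interpret $\mathrm{Fail}_\psi$ as the complement of $\psi$. Then all tuples meet the obligations, and no forbidden query holds.

Conversely, suppose that the obligations are met on guarded tuples, and that a match of $\phi$ violates its rule. Then some piece of each $\psi_i$ fails. The tuple of that piece is guarded, because the rule is frontier-guarded, so it satisfies the corresponding $\mathrm{Fail}$ atom. Hence a forbidden query holds.

Finally, a CQ is false exactly when one of its connected components is false. Branch over the choice of one component of each forbidden query to obtain $Q$. There are exponentially many forbidden queries, each of polynomial size, which gives the stated bounds. ∎

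### B.2 Proof of Proposition 4.8: From solutions to plans

Let $\mathcal M$ be a strong solution. Two operations turn matches in $\mathcal M$ into tiles.

*Folding.* Given a match of a tame piece, repeatedly identify two variables that have the same image and are at distance 1 or 2 in the role graph. Contracting an edge of a tree, or merging two neighbors of one of its vertices, leaves a tree. Isolated variables are unaffected. So we obtain a folded match of a pattern.

*Shrinking.* Given a folded match $\nu$ on variables $X$, keep the values of all terms of depth at most $d$ over $\nu(X)$, and one tuple of witnesses for each true test over $X$. Restrict $\mathcal M$ to these at most $K(|X|)$ elements, and redefine $f(a)$ as $a$ whenever $f(a)$ was dropped. Terms of depth at most $d$ keep their values, and the relations of queries and tests are only restricted. So no query of $Q$ holds, and all tuples over $\nu(X)$ keep their profiles. We obtain a tile.

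Let $\mathcal V$ contain all tiles obtained in this way from matches in $\mathcal M$. To obtain $T_0$, take a match of $F$, identify all variables with the same image, and shrink. Since all tuples of $\mathcal M$ meet the obligations, $(T_0,\mathcal V)$ is a plan.

Interpret each $C_\theta$ in $\mathcal M$ as the set defined by $\theta$. Then (Θ1)–(Θ3) hold. The skeleton of each tile is determined by profiles, so it holds of the match from which the tile came. This gives (Θ4) and $\mathcal D$, so the plan is consistent.

The second claim of the proposition follows from Lemmas 4.9 and 4.10. ∎

### B.3 Proof of Lemma 4.9: Unraveling

Let $\mathcal J\models\Theta_{\mathcal V}\wedge\mathcal D$. We construct $\mathcal I$ with a map $\pi:\mathcal I\to\mathcal J$ and a symmetric relation of *links*. We say that $e$ lies *over* $\pi(e)$. The following invariant will hold after each stage:

> **(Link)** Linked elements lie over distinct elements. If $f(\pi(e))\ne\pi(e)$, then $e$ is linked to exactly one element over $f(\pi(e))$.

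An atom over $\sigma_{\le2}$ is declared true in $\mathcal I$ when its arguments are one element or two linked elements, and its image under $\pi$ is true in $\mathcal J$. By (Link), function names denote total functions in $\mathcal I$, and these commute with $\pi$. Given the form of $\Sigma$, it also follows that $\mathcal I\models\Sigma$.

The stages are indexed by the *nodes* of a tree. Each node $s$ has a tile $(\psi_s,\mathcal M_s,\nu_s)$ with variables $X_s$, and a match $\iota_s:X_s\to\mathcal I$ of $\psi_s$ such that $\pi\circ\iota_s$ satisfies the skeleton in $\mathcal J$.

**Creating a node.** We are given a tile $(\psi(\mathbf x),\mathcal M,\nu)$, an assignment $\eta$ that satisfies its skeleton in $\mathcal J$, and existing elements $\iota(\mathbf x)$ over $\eta(\mathbf x)$. For each edge $\{y,y'\}$ of the role graph, the skeleton ensures that
$$f(\nu(y))=\nu(y')\iff f(\eta(y))=\eta(y').\tag{3}$$
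Write $y\leadsto y'$ if these equalities hold for some $f$. A variable is *old* if it is reachable from a free variable by zero or more $\leadsto$ steps, and *new* otherwise.

At the root, all variables are new. For a wide obligation, only the free variables are old. For a unary obligation, the old variables form a subtree around the free variable, and its edges, directed away from that variable, are $\leadsto$ steps. In all cases, tameness gives:

> **(Exit)** Each connected component of the role graph restricted to the new variables is adjacent to at most one old variable.

Extend $\iota$ to the old variables by following the same functions in $\mathcal I$. Each old $y$ thus has a free variable $x$ and a word $w_y$ such that
$$\iota(y)=w_y(\iota(x)),\qquad\nu(y)=w_y(\nu(x)),\qquad|w_y|<n.\tag{4}$$
For a wide obligation, $w_y$ is empty.

For each new $y$, let $\iota(y)$ be a fresh element over $\eta(y)$. Link the images of the ends of every edge that has a new end. Add the higher-arity atoms of $\psi$.

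These links preserve (Link) at existing elements, since an edge from an old variable to a new one is not a $\leadsto$ step. Moreover, a fresh element $\iota(y)$ has at most one neighbor over $f(\eta(y))$. Indeed, by (3), two such neighbors come from variables with the same image under $\nu$, and $\nu$ is folded.

To restore (Link), whenever a fresh element $e$ has no neighbor over some $f(\pi(e))\ne\pi(e)$, give it a fresh linked *child* over that element. Repeat this for the children, and so on.

The fresh elements are said to be *born* at the node. They form disjoint *hanging trees*, one rooted at each $\iota(y)$ with $y$ new. The *height* of an element is its distance to the root of its tree. Later stages do not change function values, so we have:

> **(Step)** If $e$ is born at $s$, then $f(e)$ is $e$, or a neighbor of $e$ in its hanging tree, or else $e=\iota_s(y)$ and $f(e)=\iota_s(y')$ for an edge $\{y,y'\}$ with $f(\nu_s(y))=\nu_s(y')$.

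All edges of $\psi$ are mapped to links, and $\pi\circ\iota=\eta$. So $\iota$ is a match of $\psi$.

**The tree of nodes.** The root uses $T_0$ and the assignment given by $\mathcal D$. Each node $s$ receives two kinds of children, and all nodes are created in some fair order.

- *Unary nodes.* For each element $e$ born at $s$ and each unary obligation, create a child with frontier $e$. Axiom (Θ4) provides a tile, and an assignment on the component of the free variable. The database provides the assignment on the other components.
- *Wide nodes.* For each wide obligation and each tuple $\mathbf z$ over $X_s$ of the right length, create a child with frontier $\iota_s(\mathbf z)$, using the tile given by Definition 4.7. Set $\eta(\mathbf x)=\pi(\iota_s(\mathbf z))$, and use the database for the other variables. The skeleton holds because the free variables are isolated and the profiles agree.

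By induction on the depth of $s$:

> **(Closed)** The elements born at $s$ or at its ancestors include $\iota_s(X_s)$ and are closed under all functions.

Say that $s$ *owns* an atom of $\mathcal I$ if the atom is $R(\iota_s(\mathbf z))$ for some $\mathbf z$ such that $\mathcal M_s\models R(\nu_s(\mathbf z))$. Every atom has an owner:

- A higher-arity atom is owned by the node that added it.
- A $\sigma_{\le2}$-atom on one element is owned by any unary node with that frontier.
- A binary atom on a link is owned by any node that maps an edge to that link. For a link from $e$ to its child $f(e)$, the node for the obligation $\{\exists y\,f(x,y)\}$ at $e$ does so. Every other link was created from an edge.

Hence every guarded tuple lies in some $\iota_s(X_s)$, and the children of $s$ make it meet the wide obligations. Every element meets the unary obligations. The match at the root is injective, since all its variables are new. ∎

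### B.4 Proof of Lemma 4.10: Soundness

Let $\mathrm{lab}(e)$ be the set of tests $\theta$ such that $\mathcal J\models C_\theta(\pi(e))$. By the skeletons, $\mathrm{lab}(\iota_s(y))$ is the profile of $\nu_s(y)$ in $\mathcal M_s$. Every element is the frontier of a unary node. So every label is the profile of an element in an interpretation that satisfies no query of $Q$.

**Lemma B.1.** *Let $e$ be an element of a hanging tree, and let $a\in\mathcal M$ have profile $\mathrm{lab}(e)$. There is a map $\mu$ to $\mathcal M$, defined on $e$ and its descendants within distance $L$, such that $\mu(e)=a$ and:*

1. *$\mu(e')$ satisfies all tests of depth at most $r$ in $\mathrm{lab}(e')$;*
2. *$\mu(f(e'))=f(\mu(e'))$ whenever $e'$ and $f(e')$ are both in the domain of $\mu$.*

*Proof.* For each child $e''$ of an element $e'$, choose $g$ with $e''=g(e')$, and set $\mu(e'')=g(\mu(e'))$. By (Θ2) and induction, if $e'$ is at distance $j$ from $e$, then the profile of $\mu(e')$ agrees with $\mathrm{lab}(e')$ on tests of depth at most $d-j$. As $d-L=r$, this gives item 1.

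In item 2, $f(e')$ is $e'$, a child of $e'$, or the parent of $e'$. By (Θ3), the relevant test $f(x)=x$ or $f(x)=g(x)$ belongs to the label of $e'$, or the test $f(g(x))=x$ belongs to the label of its parent. As $r\ge2$, item 1 transfers this equality to $\mathcal M$. ∎

Suppose that $h$ is a match of some $q\in Q$ in $\mathcal I$. Assign each atom of $q$ to an owner of its image.

**Blocks and certificates.** A variable $z$ is *inner* for a node $s$ if $h(z)$ is born in the subtree of $s$, including $s$ itself. By (Closed), all atoms containing $z$ are then assigned within that subtree. The *blocks* of $s$ are the classes of the atoms assigned within the subtree, under the equivalence generated by sharing an inner variable. Since $q$ is connected, a block whose variables are all inner is the whole of $q$.

A *certificate* for a block at a tuple $\mathbf a$ of $\mathcal I$ is a test obtained from the block as follows. Quantify its inner variables, and replace each occurrence of any other variable $z$ by a term whose value at $\mathbf a$ is $h(z)$. Different occurrences of $z$ may receive different terms.

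**Claim.** *The root has no block. If $s$ is another node and $p$ is a block of $s$ with $k$ inner variables, then one of the following holds:*

- *(A) $s$ is wide, and $p$ has a certificate at the frontier $\iota_s(\mathbf x)$, of depth at most $nk$, that is true of $\nu_s(\mathbf x)$ in $\mathcal M_s$;*
- *(B) $p$ has a certificate at a single element $v$ born at a proper ancestor of $s$, of depth at most $n(k+1)$, that belongs to $\mathrm{lab}(v)$.*

Since $q$ has an atom, the root has a block. So the Claim contradicts the existence of $h$, and proves the lemma.

**Proof of the Claim.** Only finitely many nodes have blocks, and we treat them from the leaves up. Let $p$ be a block of $s$. Call a variable *local* if its image is born at $s$, and *outer* if its image is born at a proper ancestor of $s$.

The block $p$ is partitioned into *parts*: single atoms assigned to $s$, and blocks of children of $s$. Distinct parts share only local and outer variables, and the parts are connected through local variables. So any two parts are joined by a chain of at most $n+1$ parts, in which consecutive parts share a local variable.

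Each part comes with a test of depth at most $r$, of one of two types.

- *Type I.* This is an atom assigned to $s$, or a block satisfying (A). Its test can be written over $X_s$, and is true under $\nu_s$ in $\mathcal M_s$. For an atom, this is ownership. For a block, it follows from the equality of profiles in Definition 4.7.
- *Type II.* This is a block satisfying (B). Its test belongs to $\mathrm{lab}(v)$ for some element $v$, which we call its *base*.

Suppose that some base is born at a proper ancestor of $s$. By (Closed), the corresponding part has no local variable. It is then all of $p$, and its certificate establishes (B) for $s$. So assume from now on that all bases are born at $s$.

Each term in the tests describes a *walk* of at most $r$ function steps in $\mathcal I$. The walk starts at a base or in $\iota_s(X_s)$, and ends at $h(z)$ for the variable $z$ that the term replaces. By (Closed), a walk that leaves the elements born at $s$ never returns to them.

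*Far case: all parts have type II, with bases of height at least $r$.* By (Step), each walk stays in its hanging tree. So $p$ has no outer variable, and $p=q$.

The base and walks of one part form a subtree of diameter at most $2r$. By the chain property, the union of these subtrees is a subtree of diameter at most $2r(n+1)=L$. Let $e$ be its element of least height. Choose $a$ with profile $\mathrm{lab}(e)$ in an interpretation $\mathcal M$ that satisfies no query of $Q$, and apply Lemma B.1.

The test of each part is true at the image of its base, and each term replacing a variable $z$ evaluates to $\mu(h(z))$. The witnesses of these tests therefore combine into a match of $q$ in $\mathcal M$. This is a contradiction.

*Near case: some part has type I, or has a base of height less than $r$.* In this part, the base and the walk elements that are born at $s$ have height at most $2r$. A step changes the height by at most one, so each further part along a chain raises this bound by at most $2r$. Hence all bases, and all walk elements born at $s$, have height at most $L$.

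For every new variable $y$, apply Lemma B.1 to $\iota_s(y)$ and $\nu_s(y)\in\mathcal M_s$, and let $\mu$ be the union of the resulting maps. Evaluate the tests of type I under $\nu_s$, and those of type II at the $\mu$-images of their bases. All of them are true in $\mathcal M_s$. By (Step) and item 2 of Lemma B.1, their terms evaluate as follows.

- A term replacing a local variable $z$ has value $\mu(h(z))$.
- A term replacing an outer variable $z$ has value $w(\nu_s(y))$, where $y$ is an old variable and $h(z)=w(\iota_s(y))$. Here $\iota_s(y)$ is the first element of the walk that is not born at $s$, and $w$ is the rest of the walk.

The parts thus agree on the local variables. So $\mathcal M_s$ satisfies the formula obtained from $p$ by quantifying its inner variables and replacing the occurrences of outer variables by these terms $w(y)$. Call this formula $\chi$. Its depth is at most $\delta$, the largest depth of the tests of the parts.

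If $p$ has no outer variable, then $p=q$ and $\mathcal M_s\models q$, contrary to the definition of a tile. This always applies at the root, which therefore has no block.

Otherwise, use (4) to replace each old $y$ in $\chi$ by $w_y(x)$. We obtain a formula over the frontier that is true of $\nu_s(\mathbf x)$, and whose terms have the required values in $\mathcal I$. Its depth is at most $\delta$ if $s$ is wide, and at most $\delta+n$ if $s$ is unary. So it is a certificate establishing (A) or (B), respectively, whenever $\delta\le nk$. This inequality holds in two situations:

- If $p$ has a local variable, then each part has at most $k-1$ inner variables, so its test has depth at most $nk$.
- If $p$ has no local variable, it consists of one part. If this part has type I, its test has depth at most $nk$.

It remains to treat a single part of type II without local variables. All its walks start at the same base and leave the elements born at $s$. By (Step) and (Exit), they all leave through the same old variable $y$. So $\chi$ is a certificate at $\iota_s(y)$, of depth at most $\delta\le n(k+1)$. It is true of $\nu_s(y)$, and therefore belongs to $\mathrm{lab}(\iota_s(y))$. This establishes (B). ∎

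### B.5 Proof of Proposition 4.11: Lower bound

In this subsection, $n\ge1$ is a parameter written in unary, and $N=2^{2^n}-1$. The elements of a unary relation $\mathrm{Cell}$ are called *cells*. We first show how a cell can inspect its $N$-th ancestor.

**Lemma B.2.** *Given $n$ and unary relations $K_1,\dots,K_m,K_1^-,\dots,K_m^-$, one can construct in polynomial time $\mathsf{GC}^2$ constraints and tame frontier-one rules, of arity at most four, with the following properties.*

1. *In every model, $G$ is a total function on cells, and $K_j^-(u)\leftrightarrow K_j(G^N(u))$ holds for every cell $u$ and every $j$.*
2. *Every structure of cells with the property in item 1 extends to a model, by adding non-cells and interpreting auxiliary relations.*

*Proof.* Assert that $G,H,P$ are functional and that $G$ maps each cell to a cell. We use two auxiliary kinds of elements.

- A *probe* points to a cell through $H$. It has memory bits $Z_1,\dots,Z_m$ and a flag $\mathrm{Last}$.
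- A *digit* points to a probe through $P$. It has an $n$-bit address, a value bit and a carry bit.

Bits are unary relations. Boolean combinations of bits can be named in $\mathsf{GC}^2$, and then used in rule bodies.

*Numbers.* Each probe has a digit with address 0 and carry 1. A digit $v$ whose address is not maximal implies
$$\exists cv'\ P(v,c),\ P(v',c),\ \mathrm{Digit}(v'),\ \mathrm{Succ}(v,v',v').$$
Polynomially many denials state that the address increases by one along $\mathrm{Succ}$, and that the carry of $v'$ is the conjunction of the value and carry of $v$. If a digit of $c$ has maximal address, then $c$ is $\mathrm{Last}$ exactly when that digit has value 1 and carry 1.

Thus every probe has a chain of $2^n$ digits. Fix one such chain for each probe. It spells a number in $[0,N]$, least significant bit first, and the probe is $\mathrm{Last}$ exactly when this number is $N$.

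*Moving.* A probe $c$ that is not $\mathrm{Last}$ implies
$$\exists uu'c'\ H(c,u),\ G(u,u'),\ H(c',u'),\ \mathrm{Probe}(c'),\ \mathrm{Next}(c,c',c,c'),\ \mathrm{Next}(c,c',u,u').$$
Denials state that $c$ and $c'$ have the same memory bits whenever they are the first two arguments of a $\mathrm{Next}$ atom.

*Incrementing.* For each $j\le n$, a digit $v$ implies

- $\exists c\ P(v,c),\mathrm{Bit}_j(v,c,c)$ if its $j$-th address bit is 0;
- $\exists cu\ P(v,c),H(c,u),\mathrm{Bit}_j(v,c,u)$ if that bit is 1.

Denials state that, whenever
$$\bigwedge_{j\le n}\mathrm{Bit}_j(v,c,b_j)\wedge\mathrm{Next}(c,c',b_j,b_j')\wedge\mathrm{Bit}_j(v',c',b_j')\tag{5}$$
holds, the value of $v'$ is the exclusive or of the value and carry of $v$. By functionality of $P$ and $H$, formula (5) holds for digits with equal addresses in consecutive probes. So the number of $c'$ is the number of $c$ plus one.

*Ends.* Each cell $u$ has a probe $c$ with $H(c,u)$, all of whose digits have value 0, and such that $Z_j(c)\leftrightarrow K_j^-(u)$ for all $j$. If a $\mathrm{Last}$ probe $c$ points to a cell $u'$, then $Z_j(c)\leftrightarrow K_j(u')$ for all $j$. These are $\mathsf{GC}^2$ constraints.

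The role graph of each head is a path containing the frontier variable, possibly with isolated variables, so all rules are tame. Item 1 follows by making $N$ moves from the initial probe of $u$.

For item 2, add for each cell $u$ and each $0\le i\le N$ a fresh probe that points to $G^i(u)$. Give it the memory bits $K_j^-(u)$ and $2^n$ fresh digits spelling $i$. Add only the higher-arity atoms required by the rules. Since probes are not cells, (5) holds only for digits with equal addresses in consecutive probes. So all constraints are satisfied. ∎

By [CKS81], every language in 3EXPTIME is accepted by an alternating machine in doubly exponential space. We may assume that all computations halt, and that every configuration has two successors, numbered 0 and 1, with halting configurations repeating forever.

For an input $w$, choose $n$ polynomial in $|w|$ so that configurations can be written as words of length $\ell=N+1$. Each word starts with $\#$, and the state is attached to the scanned symbol. Symbol $i$ of successor $\beta$ is a function of $\beta$ and of the old symbols at positions $i-1,i,i+1$, where $\#$ is read beyond the right end and position 0 always yields $\#$.

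We write configurations one after another along the branches of a tree of cells, with $G$ as parent function. Each cell carries one symbol or is *void*, and it also records what its parent and grandparent carry. By Lemma B.2, a cell then knows what its ancestors at distances $\ell-1$, $\ell$ and $\ell+1$ carry. The fact consists of a void cell that is its own parent, and a child of this cell that carries $\#$.

The following conditions are expressible by $\mathsf{GC}^2$ constraints of polynomial size.

- Every non-void cell has a non-void child.
- The non-void cells whose $\ell$-th ancestor is void spell the initial configuration. For this we use unary relations that count the distance from the void cell up to $|w|+2$.
- Each cell has a choice bit. In a non-void cell, it equals that of the parent unless the cell carries $\#$.
- A non-void cell whose $\ell$-th ancestor is not void carries the symbol determined by its choice bit and by the three ancestors that it sees.
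- A flag, propagated from parent to child, records whether a universal state has occurred since the last $\#$. A flagged non-void cell whose $(\ell-1)$-th ancestor carries $\#$ ends a universal configuration, and has non-void children with both choice bits.
- No cell carries a rejecting state.

In any model, following non-void children from the initial cell yields an accepting computation tree. Conversely, an accepting computation tree gives a structure of cells satisfying these conditions, which extends to a model by Lemma B.2. So the fact and constraints are satisfiable exactly when $w$ is accepted. As 3EXPTIME is closed under complement, QA is 3EXPTIME-hard. ∎

## C Proofs for Section 5: Adding Functional Dependencies

### C.1 Proof of Proposition 5.3: Enforcing the FDs

Let $\mathcal M$ be a countermodel with a witness of $F$ that satisfies $\Phi$. By the Löwenheim–Skolem theorem, we may take it to be countable. Let $\mathcal M^-$ be obtained from $\mathcal M$ by emptying the relations mentioned in $\Phi$.

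We build an interpretation $\mathcal I$ from disjoint copies of $\mathcal M^-$ and additional higher-arity atoms. The natural projection $\pi:\mathcal I\to\mathcal M$ will remain a homomorphism. Start with one copy, together with the atoms of the witness. This satisfies $F$ and $\Phi$.

Process all matches $g$ of rule bodies in a fair order. For each, choose a disjunct of the rule that holds in $\mathcal M$ under $\pi\circ g$, and consider its pieces in turn.

A piece that fails condition (a) has one free variable and contains a binary atom. By Definition 5.1, it contains no relation mentioned in $\Phi$. So it already holds in the copy of $\mathcal M^-$ that contains its frontier element.

Now consider a piece that satisfies (a) and does not yet hold under $g$. Add a fresh copy of $\mathcal M^-$, and map the existential variables into it according to a match of the piece in $\mathcal M$. Add the higher-arity atoms of the piece. Each of its other atoms involves either only existential variables or a single free variable, so it already holds in the appropriate copy.

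This step preserves $\Phi$. Suppose that it adds a tuple to a relation $R$ mentioned in $\Phi$, so that the piece is a single atom, and let $S$ be its set of frontier positions. Suppose that an earlier tuple of $R$ agrees with the new one on the determiner $P$ of an FD. The elements outside $S$ occur in no earlier tuple of $R$, so $P\subseteq S$. By Definition 5.1, $P=S$ and no existential variable is repeated. The earlier tuple then already satisfied the piece, a contradiction.

In the limit, $\mathcal I$ satisfies $F$, the rules and $\Phi$. It falsifies $q$ because $\pi$ is a homomorphism. Its $\sigma_{\le2}$-reduct is a disjoint union of copies of the reduct of $\mathcal M$. Counting in $\mathsf{GC}^2$ is guarded, so an induction on formulas shows that this union satisfies the same $\mathsf{GC}^2$ sentences as $\mathcal M$. Hence $\mathcal I$ is a countermodel that satisfies $\Phi$. ∎
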